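# Optimistic Q-Learning with Regret Governed by the Variance of the Optimal Policy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimistic reinforcement learning pays regret for noise, including the noise of actions that no good policy uses. We determine how much of this cost is necessary. We consider $K$ episodes of a tabular problem with $N$ step-state-action triples, i.i.d. initial states, and non-negative deterministic rewards whose known per-step bounds sum to at most one. We give a model-free algorithm with $\tilde{\mathrm O}(N)$ memory and a parameter $\eta\in[0,1]$.

For $\eta>0$, with high probability its regret against every policy $\pi$ is at most $2\eta K v(\pi)+\tilde{\mathrm O}(N/\eta)$, where $v(\pi)$ is the variance of the return of $\pi$. Given an upper bound $v$ on the variance of one optimal policy, the regret is therefore $\tilde{\mathrm O}(\sqrt{NvK}+N)$, however noisy the other policies are. For $\eta=0$ the algorithm needs no knowledge of the noise. It is then minimax optimal up to logarithms and has regret $\tilde{\mathrm O}(N)$ on deterministic problems.

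We also prove a matching lower bound when $K\ge N$ and the horizon is at least logarithmic in the number of states. For every learner, a single choice of $\eta$ matches its worst-case regret at all levels $v$ simultaneously, up to logarithmic factors.

## KEYWORDS

Reinforcement learning; model-free learning; variance-dependent regret

## 1 INTRODUCTION

A reinforcement learning (RL) agent cannot tell from a few trials whether an action is bad or has been unlucky. Optimistic algorithms keep trying the action until bad luck is ruled out, so their regret grows with the noise of the environment. Model-based algorithms do this with an estimate of the transition probabilities. Model-free algorithms store only a few numbers per state-action pair.

Jin et al. [10] proved that optimistic Q-learning has square-root regret. Neustroev and de Weerdt [15] placed its variants in one framework and separated the regret due to problem size, bonuses, and estimation error. Noise enters their analysis through a constant $c$ that covers every transition. When $c=0$, only the size term remains. Their algorithm must be given $c$, and if its bonus is too small for the true value, the guarantee can become vacuous. Yet their stochastic experiment succeeds with $c$ set to $10^{-3}$.

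This raises three questions. Which noise does a learner have to pay for? What can be guaranteed if the noise level is underestimated? Can a model-free learner do without an estimate altogether?

Variance-dependent regret bounds give partial answers. They are well developed for model-based methods [16, 17, 19, 21]. In particular, Zhang et al. [19] obtain $\tilde{\mathrm O}(\sqrt{Nv_{\max}K}+N)$, where $v_{\max}$ is the largest return variance of any policy. Related bounds use the variances of the policies played, or one-step variances of the optimal values. All of them count the noise of suboptimal actions.

Less is known for model-free methods. Those of [13, 20] reach the minimax rate, but only after a burn-in that is polynomially longer than necessary. The variance-dependent bound of Zhou et al. [21] retains a $K^{1/4}$ term on deterministic problems. Recent variance-aware results [18] concern bounds that depend on suboptimality gaps.

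Our main contribution is a model-free algorithm that answers the three questions, for i.i.d. initial states and up to logarithmic factors.

- Given a bound $v$ on the return variance of one optimal policy, its regret is $\tilde{\mathrm O}(\sqrt{NvK}+N)$. No other noise enters. To our knowledge, this is new for model-based methods too.
- If $v$ is underestimated by some factor, the bound grows by at most that factor. A lower bound shows that this trade-off is optimal.
- With no estimate, its regret is $\tilde{\mathrm O}(\sqrt{N\sum_k v(\pi^k)}+N)$, where $\pi^k$ are the policies played. This recovers the model-based bound above without a model.

Several ingredients come from earlier work. Correcting Q-values by differences of value tables goes back to speedy Q-learning [1] and was used for exploration in [14]. We take the dyadic arrangement of these differences, and the use of a Bellman inequality to control their fluctuations, from Chen et al. [5], who work with a simulator. Our mean estimator follows the batch ensembles of [3, 4]. The exponential Bellman equation comes from risk-sensitive control [7, 9]. Lee and Oh [12] showed that values may fall slightly short of optimism without harming minimax regret. Our lower bound combines the construction of [6] with the argument behind the Pareto regret frontier for bandits [11].

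The main new tools are two entropy inequalities. Together they control value differences when each state-action pair is visited on its own irregular schedule. We then use risk aversion to cancel the variance of the policies played.

To summarize, Section 3 presents the algorithm and its regret bound, Section 4 proves the bound, and Section 5 proves its optimality.

## 2 BACKGROUND

This section fixes the model, an auxiliary objective, and the probabilistic facts that we use.

### 2.1 Non-Stationary Markov Decision Processes

An episode has $H$ steps. There are $S$ states, each with between one and $A$ admissible actions at every step. We write $x=(h,s,a)$ for an admissible step-state-action triple and $N\le SAH$ for the number of triples.

Playing $x$ gives a deterministic reward $r(x)\in[0,r_h^+]$ and a next state drawn from $p(\cdot\mid x)$. The agent knows the bounds $r_h^+$, but not $r$ or $p$. We put $V_h^+\triangleq\sum_{i\ge h}r_i^+$ and assume $V_1^+\le1$. The usual model with rewards in $[0,1]$ is obtained by taking $r_h^+=1/H$ and multiplying all returns by $H$.

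Episodes are numbered $k=0,\dots,K-1$. **Initial states are drawn independently from a fixed, unknown distribution $\nu$.** A fixed initial state is a special case.

Let $G\in[0,1]$ be the total reward of an episode. For any policy $\pi$, possibly randomized and history-dependent, define
$$J(\pi)\triangleq\mathbb E_\pi G,\qquad v(\pi)\triangleq\mathbb E_{s_1\sim\nu}\operatorname{Var}_\pi(G\mid s_1).$$
If the agent follows $\pi^k$ in episode $k$, its regret against $\pi$ and its total variance are
$$R(\pi)\triangleq\sum_k\big(J(\pi)-J(\pi^k)\big),\qquad \mathcal V\triangleq\sum_k v(\pi^k).$$
The total regret is $R\triangleq R(\pi^\star)$, where $\pi^\star$ maximizes $J$.

A *table* $F$ consists of functions $F_1,\dots,F_H$ on states, with $F_{H+1}\triangleq0$. The *entropy* of a non-negative random variable is
$$\operatorname{Ent}Z\triangleq\mathbb E[Z\ln Z]-\mathbb EZ\,\ln\mathbb EZ,\qquad 0\ln0\triangleq0.$$
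For $x=(h,s,a)$, we write $\mathcal P_xF$, $\operatorname{Var}_xF$ and $\operatorname{Ent}_xF$ for the mean, variance and entropy of $F_{h+1}(s')$ with $s'\sim p(\cdot\mid x)$.

For a failure probability $\delta\in(0,1)$, let
$$\iota\triangleq\lceil\log_2(8NK^2/\delta)\rceil,\qquad\zeta\triangleq2^{-\iota}.$$
The notation $\mathrm O$ hides absolute constants, and $\tilde{\mathrm O}$ also hides powers of $\iota$.

### 2.2 Exponential Utility

Fix $\eta\in[0,1]$. Let $\varphi(g)\triangleq(1-e^{-\eta g})/\eta$, with $\varphi(g)\triangleq g$ if $\eta=0$. Define
$$\rho(x)\triangleq\varphi(r(x))\le r(x),\qquad\gamma(x)\triangleq e^{-\eta r(x)},\qquad\mathcal T_xF\triangleq\rho(x)+\gamma(x)\mathcal P_xF.$$
Along a trajectory $x_1,\dots,x_H$, put $\Gamma_h\triangleq\prod_{i<h}\gamma(x_i)$. Then $\Gamma_h\in[1/e,1]$ and $\sum_h\Gamma_h\rho(x_h)=\varphi(G)$.

For a deterministic Markov policy $\pi$, define the tables
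$$U_h^\pi(s)\triangleq\mathcal T_{(h,s,\pi_h(s))}U^\pi,\qquad U_h^\star(s)\triangleq\max_a\mathcal T_{(h,s,a)}U^\star.$$
By backward induction, $U_1^\pi(s)=\mathbb E_\pi[\varphi(G)\mid s_1=s]$, and $U_1^\star(s)$ is the maximum of this expectation over all policies. For any table $F$, telescoping gives
$$\mathbb E_\pi\sum_h\Gamma_h\big(F_h(s_h)-\mathcal T_{x_h}F\big)=\langle\nu,F_1-U_1^\pi\rangle.\tag{1}$$

### 2.3 Probabilistic Tools

Let $Z_1,\dots,Z_n$ be i.i.d. and non-negative, with mean $\mu$ and variance $\sigma^2$. Feige's inequality [8, Theorem 1] gives
$$\Pr\Big[\sum_iZ_i\le(n+1)\mu\Big]\ge\tfrac1{13}.\tag{2}$$
Since $\mu-Z_i\le\mu$, the one-sided Bernstein inequality [2, Chapter 2] gives
$$\Pr\Big[\sum_i(\mu-Z_i)>\sqrt{2n\sigma^2\iota}+\mu\iota\Big]\le e^{-\iota}.\tag{3}$$

Next, let $Y_k\in[0,1]$ be adapted, with conditional means $\bar Y_k$ given the past. Each of the inequalities
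$$\sum_kY_k\le2\sum_k\bar Y_k+\iota,\qquad\sum_k\bar Y_k\le2\sum_kY_k+2\iota\tag{4}$$
fails with probability at most $e^{-\iota}$. This follows from Markov's inequality, because $e^{Y_k-2\bar Y_k}$ and $e^{\bar Y_k/2-Y_k}$ have conditional means at most one.

## 3 NOISE AND OPTIMISM IN Q-LEARNING

We first explain how optimism is represented. We then state the algorithm and its guarantee.

### 3.1 Optimism Through Value Drops

The algorithm keeps a value table that starts at $V^0_h\equiv V_h^+$ and never increases. Let $V^k$ be this table at the start of episode $k$. To bound $\mathcal P_xV^k$ from above, we bound the drop $\mathcal P_x(V^0-V^k)$ from below.

For an integer $\tau\ge1$, let $w(\tau)$ be the largest power of two dividing $\tau$, and put $\tau^-\triangleq\tau-w(\tau)$. Let $\mathbb B(k)$ consist of the nonzero numbers among $k,k^-,(k^-)^-,\dots$. For example, $\mathbb B(13)=\{8,12,13\}$ and $\mathbb B(0)=\emptyset$. Then
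$$\tau\in\mathbb B(k)\iff\tau\le k<\tau+w(\tau).\tag{5}$$
For $1\le k<K$, the set $\mathbb B(k)$ has at most $\iota$ elements. Its smallest element $k^\circ$ is its only power of two, and $k^\circ>k/2$.

Define the *drops* $D^\tau\triangleq V^{\tau^-}-V^\tau\ge0$. They satisfy
$$V^k=V^0-\sum_{\tau\in\mathbb B(k)}D^\tau.\tag{6}$$
Each drop is fixed before the episodes in which it is used, so its mean can be estimated from independent samples.

Our estimator deals its samples in turn into $13\iota$ groups and outputs
$$m\triangleq\min_{\text{groups}}\frac{\text{sum of the group}}{\text{size of the group}+1}.\tag{7}$$
Its error scales with the drop itself. This matters because there are many drops and most are small.

### 3.2 Dyadic Optimistic Q-Learning

Algorithm 1 keeps one estimator for each triple $x$ and each $\tau\in\mathbb B(k)$. An estimator is empty when first created.

> **Algorithm 1: Dyadic optimistic Q-learning**
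>
> **Data:** reward bounds $r_h^+$, number of episodes $K$, and parameters $\delta$ and $\eta$.
>
> Initialize $Q(h,s,a)\leftarrow V_h^+$ and $V_h(s)\leftarrow V_h^+$.
>
> For each episode $k=0,\dots,K-1$ and each step $h=1,\dots,H$:
>
> 1. Take $a_h\in\arg\max_aQ(h,s_h,a)$, breaking ties by a fixed rule. Put $x\leftarrow(h,s_h,a_h)$ and observe $r(x)$ and $s_{h+1}$.
> 2. For each $\tau\in\mathbb B(k)$, give the sample $D^\tau_{h+1}(s_{h+1})$ to estimator $(x,\tau)$. Call its output $m(x,\tau)$.
> 3. Compute $y\leftarrow\rho(x)+\gamma(x)\big(V_{h+1}^+-\sum_{\tau\in\mathbb B(k)}m(x,\tau)\big)$.
> 4. Update $Q(x)\leftarrow\min\{Q(x),\max\{y,0\}\}$ and $V_h(s_h)\leftarrow\max_aQ(h,s_h,a)$.

All entries stay in $[0,1]$ and never increase. An update at step $h$ does not affect later actions in the same episode. Thus $\pi^k$ is greedy with respect to $Q^k$, the Q-table at the start of episode $k$.

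Since $\mathbb B(k+1)\subseteq\mathbb B(k)\cup\{k+1\}$, only the snapshots and estimators indexed by $\mathbb B(k)$ must be kept. The algorithm stores $\mathrm O(N\iota^2)$ numbers and no transition counts.

### 3.3 The Total Regret Bound

**Theorem 3.1.** *In the setting of Section 2.1, run Algorithm 1 with $\eta\in[0,1]$. With probability at least $1-\delta$, simultaneously for all policies $\pi$,*
$$R(\pi)\le2\eta K\,v(\pi)+\mathrm O\Big(\min\Big\{\sqrt{N\mathcal V\iota^3},\ \frac{N\iota^3}{\eta}\Big\}+N\iota^9\Big),\tag{8}$$
*where $1/0\triangleq\infty$.*

The parameter $\eta$ limits optimism. Informally, an action with variance $\sigma^2$ and $t$ visits has a confidence width of order $\sigma/\sqrt t$, while the utility subtracts a premium of order $\eta\sigma^2$. The difference is at most of order $1/(\eta t)$, whatever $\sigma$ is. The price is the premium charged to the comparator, which is the first term of (8).

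**Corollary 3.2.** *Suppose that some optimal policy satisfies $v(\pi^\star)\le v$. Choose $\eta=\min\{1,\sqrt{N/(vK)}\}$. Then, with probability at least $1-\delta$,*
$$R=\tilde{\mathrm O}\big(\sqrt{NvK}+N\big).$$
*If instead $v(\pi^\star)=\kappa v$ with $\kappa>1$, the same choice gives $R=\tilde{\mathrm O}(\kappa\sqrt{NvK}+N)$.*

*Proof.* Use $\eta Kv\le\sqrt{NvK}$ and $N/\eta\le N+\sqrt{NvK}$ in (8). □

In particular, $\eta=1$ gives regret $\tilde{\mathrm O}(N)$ whenever one optimal policy has a deterministic return. No gap assumption is needed. Corollary 3.3 of [15] obtains this order, without logarithms, when *every transition* is deterministic.

**Corollary 3.3.** *With $\eta=0$, with probability at least $1-\delta$,*
$$R=\tilde{\mathrm O}\big(\sqrt{N\mathcal V}+N\big).$$
*Hence $R=\tilde{\mathrm O}(\min\{\sqrt{NK},K\})$ for every $K$, and $R=\tilde{\mathrm O}(N)$ if transitions are deterministic.*

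*Proof.* We always have $\mathcal V\le K$ and $R\le K$. Deterministic transitions give $\mathcal V=0$. □

Table 1 compares these results with earlier ones.

| Method | Memory | Regret |
|---|---|---|
| UCB-H [10] | $N$ | $H\sqrt{NK}$ |
| Q-EarlySettled-Advantage [13] | $N$ | $\sqrt{NK}+H^4N$ |
| UCB-Advantage-V [21] | $N$ | $\sqrt{Nv_{\max}K}+\mathrm{poly}(S,A,H)K^{1/4}$ |
| UCB momentum Q-learning [14] | $SN$ | $\sqrt{NK}+H^2N$ |
| MVP, model-based [19] | $SN$ | $\sqrt{Nv_{\max}K}+N$ |
| Algorithm 1, $\eta=0$ | $N$ | $\sqrt{N\mathcal V}+N$ |
| Algorithm 1, given $v\ge v(\pi^\star)$ | $N$ | $\sqrt{NvK}+N$ |

**Table 1:** Bounds for $N=SAH$ and rewards in $[0,1/H]$, without logarithmic factors. Here $v_{\max}$ is the largest return variance over policies and initial states, so $\mathcal V\le v_{\max}K$. Some earlier bounds, including those of [10, 13], also allow adversarial initial states.

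## 4 PROOF OF THEOREM 3.1

We study the total overestimate
$$\mathcal E\triangleq\sum_k\langle\nu,V_1^k-U_1^{\pi^k}\rangle.$$
We bound it by variances of drops, bound those variances by entropies, and bound the entropies by $\mathcal E$ itself. Throughout, $\tau$ ranges over $1,\dots,K-1$.

### 4.1 Properties of the Estimator

**Lemma 4.1.** *With probability at least $1-\delta/4$, every estimator $(x,\tau)$ satisfies, after its $j$-th sample for every $j$,*
$$0\le\mathcal P_xD^\tau-m(x,\tau)\le\iota\sqrt{\frac{26\operatorname{Var}_xD^\tau}{j}}+\frac{26\iota^2\,\mathcal P_xD^\tau}{j}.\tag{9}$$

*Proof.* Fix $x$ and $\tau$, and condition on the history before episode $\tau$. This fixes $D^\tau$. The next states at subsequent visits to $x$ can be read from a pre-drawn i.i.d. sequence of length $K$. The samples are therefore i.i.d., with mean $\mu=\mathcal P_xD^\tau$ and variance $\sigma^2=\operatorname{Var}_xD^\tau$.

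For fixed $j$ the groups are independent. By (2), the minimum (7) exceeds $\mu$ with probability at most $(12/13)^{13\iota}\le e^{-\iota}$.

By (3), except with probability $e^{-\iota}$, the ratio of a given group of size $n$ falls short of $\mu$ by at most
$$\frac{\mu+\sqrt{2n\sigma^2\iota}+\mu\iota}{n+1}\le\sqrt{\frac{2\sigma^2\iota}{n+1}}+\frac{2\mu\iota}{n+1}.$$
This holds surely for an empty group. After $j$ samples, every group has $n+1\ge j/(13\iota)$. At most $K$ different nonempty groups arise over time. A union bound gives total failure probability at most $2NK^2e^{-\iota}\le\delta/4$. □

For a fixed value of $w(\tau)$, the intervals $(\tau^-,\tau]$ are disjoint. There are at most $\iota$ such values, so
$$\sum_\tau\mathcal P_xD^\tau\le\iota.\tag{10}$$

Define the residual $\xi^k(x)\triangleq Q^k(x)-\mathcal T_xV^k$. Let $n_\tau(x)$ be the total number of samples received by estimator $(x,\tau)$.

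**Lemma 4.2.** *If (9) holds, then $\xi^k(x)\ge0$ and $V^k\ge U^\star$ for all $k$ and $x$. Moreover,*
$$\sum_{k:\ x\text{ is played}}\xi^k(x)=\mathrm O\Big(\iota^4+\iota\sum_\tau\sqrt{n_\tau(x)\operatorname{Var}_xD^\tau}\Big).\tag{11}$$

*Proof.* By (6), a target computed for $x$ in episode $k$ equals
$$y=\mathcal T_xV^k+\gamma(x)\varepsilon^k,\qquad\varepsilon^k\triangleq\sum_{\tau\in\mathbb B(k)}\big(\mathcal P_xD^\tau-m(x,\tau)\big)\ge0.$$
Also $Q^0(x)=V_h^+\ge\mathcal T_xV^0$. Now $Q^k(x)$ is the minimum of $Q^0(x)$ and the earlier targets, while $\mathcal T_xV^k$ is non-increasing in $k$. Hence $\xi^k(x)\ge0$. Backward induction on $h$ gives $V^k\ge U^\star$.

At the first visit to $x$ the residual is at most one. For consecutive visits $k'<k$,
$$\xi^k(x)\le\varepsilon^{k'}+\mathcal P_x(V^{k'}-V^k).$$
The last terms sum to at most one. To sum the errors $\varepsilon^{k'}$, add (9) over $j\le n_\tau(x)$ and over $\tau$. Then use $\sum_{j\le n}j^{-1/2}\le2\sqrt n$, $\sum_{j\le K}j^{-1}\le\iota$, and (10). □

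### 4.2 Bounds on Entropy Along a Trajectory

The inequality $\ln t\le t-1$, applied at $t=\sqrt{b/a}$, gives $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Thus, for $Z\in[0,1]$,
$$\operatorname{Ent}Z\ \ge\ \mathbb E\big(\sqrt Z-\sqrt{\mathbb EZ}\big)^2\ \ge\ \tfrac14\operatorname{Var}Z.\tag{12}$$
Let $f(z)\triangleq z\ln(e/z)$. It is concave and increasing on $[0,1]$, with $f(0)=0$ and $f(1)=1$. We have $\operatorname{Ent}Z=f(\mathbb EZ)-\mathbb Ef(Z)\le1$.

The next lemma sums entropies over an episode without losing a factor of $H$.

**Lemma 4.3.** *Let $\pi$ be a deterministic Markov policy, and let $0\le F'\le F\le1$ be tables. Suppose that $F_h(s)\ge\mathcal T_xF$ and $F'_h(s)\ge\mathcal T_xF'$ for every $x=(h,s,\pi_h(s))$. Then*
$$\mathbb E_\pi\sum_h\operatorname{Ent}_{x_h}(F-F')\le e\Big(\iota\,\langle\nu,F_1-U_1^\pi\rangle+\frac1K\Big).$$

*Proof.* Put
$$Z_h\triangleq\Gamma_h(F_h-F'_h)(s_h)\in[0,1],\qquad b_h\triangleq\Gamma_h\big(F'_h(s_h)-\mathcal T_{x_h}F'\big)\ge0.$$
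Let $\bar Z_{h+1}$ be the conditional mean of $Z_{h+1}$ given $s_1,\dots,s_h$. Then
$$\bar Z_{h+1}=\Gamma_h(\mathcal T_{x_h}F-\mathcal T_{x_h}F')\le Z_h+b_h.$$
The tangent to $f$ at $\zeta$ gives $f(t)\le\zeta+\iota t$. Since $f$ is increasing and subadditive,
$$f(\bar Z_{h+1})\le f(Z_h)+f\big((\bar Z_{h+1}-Z_h)_+\big)\le f(Z_h)+\zeta+\iota b_h.$$
Entropy is positively homogeneous, and $\Gamma_{h+1}$ is determined by $s_1,\dots,s_h$. Therefore
$$\begin{aligned}\mathbb E_\pi\sum_h\Gamma_{h+1}\operatorname{Ent}_{x_h}(F-F')&=\mathbb E_\pi\sum_h\big(f(\bar Z_{h+1})-f(Z_{h+1})\big)\\&\le(H+1)\zeta+\iota\,\mathbb E_\pi\Big[Z_1+\sum_hb_h\Big].\end{aligned}$$
By (1), the last expectation equals $\langle\nu,F_1-U_1^\pi\rangle$. Finally, $\Gamma_{h+1}\ge1/e$ and $(H+1)\zeta\le1/K$. □

We also need the law of total variance. The sequence $\sum_{i<h}\Gamma_i\rho(x_i)+\Gamma_hU_h^\pi(s_h)$ is a martingale that ends at $\varphi(G)$. Its increments have conditional variances $\Gamma_{h+1}^2\operatorname{Var}_{x_h}U^\pi$. Since $\varphi$ is 1-Lipschitz on $[0,1]$,
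$$\mathbb E_\pi\sum_h\operatorname{Var}_{x_h}U^\pi\le e^2v(\pi).\tag{13}$$

### 4.3 Bounds on the Variance of Value Drops

Let $\mathbb T$ be the set of indices $\tau$ that are not powers of two. For $\tau\in\mathbb T$, define
$$\Phi_\tau(x)\triangleq\zeta+\sum_{\lambda\in\mathbb B(\tau^-)}\operatorname{Ent}_x(V^\lambda-V^\tau).$$

The following deterministic lemma is the central step. Fluctuations of a drop on the scale of its mean are controlled by its own entropy. Rare large jumps need more: we let them accumulate over a longer dyadic interval and use the entropy of that interval.

**Lemma 4.4.** *For any tables $1\ge V^0\ge\dots\ge V^{K-1}\ge0$ and any triple $x$,*
$$\sum_{\tau\in\mathbb T}\frac{\operatorname{Var}_xD^\tau}{\Phi_\tau(x)}=\mathrm O(\iota^4).$$

*Proof.* All expectations are over the next state of $x$, and we omit $x$ from the notation. Put
$$\mu_\tau\triangleq\mathbb ED^\tau,\qquad\Theta\triangleq\{1,\tfrac12,\dots,2^{-\iota}\},\qquad a_\tau(\theta)\triangleq\mathbb E\big[D^\tau\,\mathbb I[D^\tau\ge\theta]\big].$$

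*Step 1: splitting the variance.* On the event $D^\tau<8\mu_\tau$,
$$(D^\tau-\mu_\tau)^2\le15\mu_\tau\big(\sqrt{D^\tau}-\sqrt{\mu_\tau}\big)^2.$$
Otherwise $(D^\tau-\mu_\tau)^2\le(D^\tau)^2$. If $D^\tau<\zeta$, this is at most $\zeta D^\tau$. If not, some $\theta\in\Theta$ satisfies $\theta\le D^\tau<2\theta$, and then $\theta\ge4\mu_\tau$. Using (12) and the term $\lambda=\tau^-$ of $\Phi_\tau$, we get
$$\operatorname{Var}D^\tau\le15\mu_\tau\Phi_\tau+\sum_{\theta\in\Theta:\ \theta\ge4\mu_\tau}2\theta\,a_\tau(\theta).\tag{14}$$
By (10), the first term contributes at most $15\iota$ to the sum in the lemma.

*Step 2: grouping the large jumps.* Fix $\theta\in\Theta$ and a width $w$. Consider the indices $\tau\in\mathbb T$ with $w(\tau)=w$ and $4\mu_\tau\le\theta$. Define the *anchor* of $\tau$ as the smallest $\lambda\in\mathbb B(\tau^-)$ with
$$\mathbb E(V^\lambda-V^\tau)\le\theta/4.$$
It exists because $\tau^-$ qualifies.

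Let $\tau_1<\tau_2<\cdots$ have the same anchor $\lambda$. Fix $j$ and put $Z\triangleq V^\lambda-V^{\tau_j}$. The intervals $(\tau_i^-,\tau_i]$ with $i\le j$ are disjoint subsets of $(\lambda,\tau_j]$, so $\sum_{i\le j}D^{\tau_i}\le Z$. Hence
$$A_j\triangleq\sum_{i\le j}a_{\tau_i}(\theta)\le\mathbb E\big[Z\,\mathbb I[Z\ge\theta]\big]\le1.$$
Since $\mathbb EZ\le\theta/4$, we have $(\sqrt Z-\sqrt{\mathbb EZ})^2\ge Z/4$ whenever $Z\ge\theta$. By (12), $A_j\le4\operatorname{Ent}Z$, so $4\Phi_{\tau_j}\ge4\zeta+A_j$. With $A_0\triangleq0$, it follows that
$$\sum_j\frac{a_{\tau_j}(\theta)}{\Phi_{\tau_j}}\le4\sum_j\frac{A_j-A_{j-1}}{4\zeta+A_j}\le4\ln\Big(1+\frac1{4\zeta}\Big)\le4\iota.\tag{15}$$

*Step 3: counting the anchors.* At most $\iota$ anchors are powers of two. Let $\lambda$ be any other anchor, and choose an index $\tau$ anchored at it. Then $\lambda^-\in\mathbb B(\tau^-)$, so minimality gives
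$$\mathbb E(V^{\lambda^-}-V^\tau)>\theta/4.$$
By (5), the interval $[\lambda^-,\tau]$ lies in $[\lambda-w(\lambda),\lambda+w(\lambda))$. These larger intervals are disjoint for distinct anchors with the same $w(\lambda)$. The total drop is at most one, so at most $4/\theta$ such anchors share a value of $w(\lambda)$. There are thus at most $5\iota/\theta$ anchors.

By (15), each pair $(\theta,w)$ contributes at most $2\theta\cdot4\iota\cdot5\iota/\theta=40\iota^2$ through the second term of (14). There are at most $\iota(\iota+1)$ pairs. □

### 4.4 From Entropy to Regret

**Proposition 4.5.** *With probability at least $1-\delta$, we have $V^k\ge U^\star$ for all $k$, and*
$$\mathcal E=\mathrm O\big(\sqrt{N\mathcal V\iota^3}+N\iota^9\big).$$

*Proof.* For $k\ge1$, define
$$\Psi_1^k(x)\triangleq\operatorname{Var}_xV^{k^\circ}\in[0,1],\qquad\Psi_2^k(x)\triangleq\sum_{\tau\in\mathbb B(k)\cap\mathbb T}\Phi_\tau(x)\in[0,\iota^2],$$
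and set both to zero for $k=0$. Let $x_h^k$ be the triple played at step $h$ of episode $k$, and put $W_i\triangleq\sum_{k,h}\Psi_i^k(x_h^k)$.

The weights $\Psi_1^k(x)$, $\Psi_2^k(x)/\iota^2$ and $\xi^k(x)_+$ lie in $[0,1]$ and are determined before episode $k$. For each $x$, multiply them by the indicator that $x$ is played in episode $k$. Apply the first inequality of (4) to the first two sequences and the second inequality to the third. These $3N$ inequalities and (9) hold together with probability at least $1-\delta$. We work on this event. Below, $\mathbb E_{\pi^k}$ averages over a fresh trajectory of $\pi^k$, with all tables held fixed.

*Step 1: bounding $\mathcal E$ by $W_1$ and $W_2$.* Since $\pi^k$ is greedy, (1) and (4) give
$$\mathcal E\le\sum_k\mathbb E_{\pi^k}\sum_h\xi^k(x_h)\le2\sum_{k,h}\xi^k(x_h^k)+2N\iota.$$
We now apply (11). If $\tau$ is a power of two, then $\operatorname{Var}_xD^\tau=\operatorname{Var}_xV^\tau$, because $V^0_{h+1}$ is constant. The Cauchy–Schwarz inequality gives
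$$\sum_x\sum_{\tau\notin\mathbb T}\sqrt{n_\tau(x)\operatorname{Var}_xD^\tau}\le\sqrt{N\iota W_1}.$$
For the other indices, note that $\sum_x\sum_{\tau\in\mathbb T}n_\tau(x)\Phi_\tau(x)=W_2$. The Cauchy–Schwarz inequality and Lemma 4.4 give
$$\sum_x\sum_{\tau\in\mathbb T}\sqrt{n_\tau(x)\operatorname{Var}_xD^\tau}\le\Big(W_2\sum_x\sum_{\tau\in\mathbb T}\frac{\operatorname{Var}_xD^\tau}{\Phi_\tau(x)}\Big)^{1/2}=\mathrm O\big(\sqrt{N\iota^4W_2}\big).$$
Therefore
$$\mathcal E=\mathrm O\big(N\iota^4+\sqrt{N\iota^3W_1}+\sqrt{N\iota^6W_2}\big).\tag{16}$$

*Step 2: bounding the error of old snapshots.* For $k\ge1$, put $g_k\triangleq\langle\nu,V_1^{k^\circ}-U_1^{\pi^k}\rangle$. We have
$$U^{\pi^k}\le U^\star\le V^{k^\circ}\le V^{\lfloor k/2\rfloor},$$
and each value of $\lfloor k/2\rfloor$ occurs at most twice. Hence
$$\sum_{k\ge1}g_k\le2\sum_k\langle\nu,V_1^k-U_1^\star\rangle+\sum_k\langle\nu,U_1^\star-U_1^{\pi^k}\rangle\le2\mathcal E.\tag{17}$$
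This step relies on $\nu$ being the same in all episodes.

*Step 3: bounding $W_1$ and $W_2$ by $\mathcal E$.* By Lemma 4.2, every snapshot satisfies $V_h^\tau(s)\ge\mathcal T_{(h,s,a)}V^\tau$ for *every* action $a$. Thus, for $\lambda<\tau$ in $\mathbb B(k)$, Lemma 4.3 applies with $\pi=\pi^k$, $F=V^\lambda$ and $F'=V^\tau$. There are at most $\iota^2$ such pairs, and $V^\lambda\le V^{k^\circ}$. So
$$\mathbb E_{\pi^k}\sum_h\Psi_2^k(x_h)\le H\iota\zeta+e\iota^2(\iota g_k+1/K).$$

Next, (12) gives
$$\operatorname{Var}_xV^{k^\circ}\le2\operatorname{Var}_xU^{\pi^k}+8\operatorname{Ent}_x\big(V^{k^\circ}-U^{\pi^k}\big).$$
By (13) and Lemma 4.3 with $F'=U^{\pi^k}$,
$$\mathbb E_{\pi^k}\sum_h\Psi_1^k(x_h)\le2e^2v(\pi^k)+8e(\iota g_k+1/K).$$
Summing over $k$ and using (4) and (17), we obtain
$$W_1=\mathrm O\big(\mathcal V+\iota(\mathcal E+N)\big),\qquad W_2=\mathrm O\big(\iota^3(\mathcal E+N)\big).$$

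Substitution into (16) yields
$$\mathcal E=\mathrm O\Big(\sqrt{N\mathcal V\iota^3}+\sqrt{N\iota^9(\mathcal E+N)}\Big).$$
For any constant $C$, we have $C\sqrt{N\iota^9\mathcal E}\le\mathcal E/2+C^2N\iota^9/2$. Moving $\mathcal E/2$ to the left completes the proof. □

*Proof of Theorem 3.1.* Work on the event of Proposition 4.5. If $\eta=0$, then $R(\pi)\le\mathcal E$ and we are done.

Let $\eta>0$. For a random variable $G\in[0,1]$, put $\Lambda(t)\triangleq\ln\mathbb Ee^{-tG}$. Its certainty equivalent is
$$\operatorname{CE}(G)\triangleq\varphi^{-1}\big(\mathbb E\varphi(G)\big)=-\Lambda(\eta)/\eta.$$
For $t\in[0,1]$, the derivative $\Lambda''(t)$ is the variance of $G$ under a measure with density in $[1/e,e]$. A variance is the minimum of $\mathbb E(G-b)^2$ over $b$, so $\Lambda''(t)$ is within a factor $e$ of $\operatorname{Var}G$. Taylor's theorem gives
$$\frac{\eta}{2e}\operatorname{Var}G\le\mathbb EG-\operatorname{CE}(G)\le\frac{e\eta}2\operatorname{Var}G.\tag{18}$$

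Fix an initial state $s$. The certainty equivalent of any policy $\pi$ is at most $\varphi^{-1}(U_1^\star(s))$. Since $\varphi'\ge1/e$ on $[0,1]$, it exceeds the certainty equivalent of $\pi^k$ by at most
$$e\big(U_1^\star-U_1^{\pi^k}\big)(s)\le e\big(V_1^k-U_1^{\pi^k}\big)(s).$$
Apply the upper bound of (18) to $\pi$ and the lower bound to $\pi^k$. Averaging over $s$ and summing over $k$ gives
$$R(\pi)\le\frac{e\eta}2Kv(\pi)+e\mathcal E-\frac{\eta}{2e}\mathcal V.\tag{19}$$
Insert Proposition 4.5. Dropping the negative term gives the first option in the minimum of (8). Keeping it gives the second, because for any constant $C$,
$$C\sqrt{N\mathcal V\iota^3}-\frac{\eta}{2e}\mathcal V\le\frac{eC^2N\iota^3}{2\eta}.\qquad\square$$

## 5 OPTIMALITY OF THE TRADE-OFF

In this section we compare Algorithm 1 with arbitrary learners, which may use unlimited memory.

Fix $S\ge4$, $A\ge2$, $H\ge8\lceil\log_2S\rceil$ and $K\ge N=SAH$. For $v\in[0,1/4]$, let $\mathbb M(v)$ be the class of problems of this size, with rewards in $[0,1/H]$, in which some optimal policy has $v(\pi^\star)\le v$. The class $\mathbb M(1/4)$ contains all problems of this size and reward range.

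The *regret profile* of a learner is
$$\mathcal R(v)\triangleq\sup_{\mathbb M(v)}\mathbb E[R].$$
It is non-decreasing in $v$.

**Theorem 5.1.** *Under these conditions, every learner satisfies $\mathcal R(0)\ge N/384$ and, for all $v\in[0,1/4]$,*
$$\mathcal R(v)\ge\min\Big\{\frac{K\sqrt v}{16},\ \frac{NvK}{2^{13}\,\mathcal R(0)}\Big\}.$$

*Proof.* *Construction.* There are $S-2$ hub states, numbered from zero, and two absorbing states, good and bad. Episodes start at hub $0$. Put $d\triangleq\lceil\log_2S\rceil$ and fix $\sigma\in(0,1/4]$.

- In steps $1,\dots,d$, action $a$ moves hub $j$ to hub $(2j+\mathbb I[a\ne1])\bmod(S-2)$. Every hub can be reached in this way.
- In steps $d+1,\dots,\lfloor H/2\rfloor$, action $1$ stays at the hub. Every other hub triple is an *arm*, which leads to the good or the bad state.
- In the remaining steps all states are absorbing. Only these steps give rewards, spread evenly over them. The total is $1/4$ at a hub, $1/4+\sigma$ in the good state, and $1/4-\sigma$ in the bad state.

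All rewards lie in $[0,1/H]$, and each episode plays at most one arm. The number of arms is
$$n=(S-2)(A-1)(\lfloor H/2\rfloor-d)\ge N/16\ge8.$$

*The first bound.* Take $\sigma=1/4$. In instance $i$, arm $i$ surely leads to the good state and all other arms surely lead to the bad state. These instances belong to $\mathbb M(0)$.

Until it plays arm $i$, the learner behaves as it would if all arms were bad. By averaging over $i$, in some instance it misses the good arm throughout the first $\lfloor n/2\rfloor$ episodes with probability at least $1/2$. Each such episode loses at least $1/4$. Hence $\mathcal R(0)\ge\lfloor n/2\rfloor/8\ge N/384$.

*The second bound.* Let $v>0$, and set
$$\sigma\triangleq\frac{\sqrt v}2,\qquad q\triangleq\min\Big\{\frac14,\ \frac{\sigma n}{64\,\mathcal R(0)}\Big\},\qquad\Delta\triangleq2q\sigma.$$
In the null instance, every arm reaches the good state with probability $1/2-q$. Playing no arm is optimal and has zero variance, so this instance belongs to $\mathbb M(0)$.

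Let $T_i$ count the plays of arm $i$. Each play costs $\Delta$, so $\sum_i\mathbb E_0T_i\le\min\{K,\mathcal R(0)/\Delta\}$. The arm $i$ with the smallest expectation therefore satisfies
$$\mathbb E_0T_i\le\frac{\mathcal R(0)}{n\Delta},\qquad\Pr\nolimits_0[T_i>K/2]\le\frac2n\le\frac14.$$

In the alternative instance, raise the probability of this arm to $1/2+q$. Playing it is now optimal and has variance at most $\sigma^2\le v$. The Kullback–Leibler divergence between the two laws of the arm is
$$2q\ln\frac{1+2q}{1-2q}\le16q^2.$$
By the chain rule, the divergence between the laws of the whole interaction is at most
$$16q^2\,\mathbb E_0T_i\le\frac{8q\,\mathcal R(0)}{\sigma n}\le\frac18.$$
Pinsker's inequality bounds their total variation distance by $1/4$. In the alternative instance, therefore, $T_i\le K/2$ with probability at least $1/2$. Every episode that omits arm $i$ loses at least $\Delta$ in expectation. Thus $\mathcal R(v)\ge\Delta K/4=q\sigma K/2$. Substituting $q$, $\sigma$ and $n\ge N/16$ proves the claim. □

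**Corollary 5.2.** *Under the conditions of this section, take $\delta=1/K$.*

1. *The minimax expected regret over $\mathbb M(v)$ is $\tilde\Theta(\sqrt{NvK}+N)$.*
2. *For every learner with profile $\mathcal R$, there is one $\eta\in(0,1]$ for which Algorithm 1 has profile $\mathrm O(\iota^9\mathcal R(v))$ at every $v\in[0,1/4]$.*

*Proof.* The failure event of Theorem 3.1 adds at most one to the expected regret.

For the first claim, Corollary 3.2 gives the upper bound. For the lower bound, use $\mathcal R(v)\ge\mathcal R(0)\ge N/384$. Theorem 5.1 also gives either $\mathcal R(v)\ge K\sqrt v/16\ge\sqrt{NvK}/16$ or $\mathcal R(v)^2\ge NvK/2^{13}$.

For the second claim, choose $\eta=\min\{1,N/\mathcal R(0)\}$. By Theorem 5.1,
$$N\le N/\eta\le384\,\mathcal R(v),\qquad\eta Kv\le\min\Big\{K\sqrt v,\ \frac{NvK}{\mathcal R(0)}\Big\}\le2^{13}\,\mathcal R(v).$$
Now apply (8). □

The estimate of $v$ in Corollary 3.2 cannot be removed. By Theorem 5.1, a learner with regret $\tilde{\mathrm O}(N)$ on $\mathbb M(0)$ has nearly linear regret on some other problem. Corollary 3.3 is consistent with this, since $\mathbb M(0)$ includes problems whose suboptimal actions are noisy.

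## 6 CONCLUSIONS

We have shown what can replace the global noise constant of generalized optimistic Q-learning when initial states are i.i.d. With no prior knowledge, a model-free learner can adapt to the variance of the policies it plays, with an additive cost of only $\tilde{\mathrm O}(N)$. Given an upper bound on the variance of an optimal policy, it need not pay for any other noise. An underestimate increases the regret bound at most proportionally. In the parameter range of Section 5, no learner improves this trade-off by more than logarithmic factors.

These guarantees concern Algorithm 1, and we make no such claim for UCB-H or UCB-H$^+$ with a reduced bonus. We have not optimized the logarithmic factors or evaluated the algorithm experimentally. Adversarial initial states remain open, since they would require a replacement for inequality (17).
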